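# On Temporal Aggregators and Discounting: A Converse to Blackwell's Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines when a change of utility scale turns a temporal aggregator into a contraction. The action set is connected, the aggregator is continuous and strictly increasing in future utility, and every utility level can be raised and lowered by a current action. Utility may be unbounded, and finite lotteries may be evaluated by arbitrary continuous monotone certainty equivalents. We show that Blackwell's discounting condition holds in some scale if and only if the number of $n$-period plans needed to span an interval of utility levels grows exponentially. The reciprocal of the growth factor is then the best modulus, and it is attained. Under a compactness assumption, uniformly geometric convergence of value iteration in all finite models forces such a contraction, and uniqueness in all finite models forces a nonexpansive scale. We also construct a smooth biconvergent aggregator with strong time perspective in no scale. Hence the weak inequality in the theorem of Koopmans, Diamond and Williamson (1964) cannot be made strict.

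**Keywords:** Dynamic Programming, Temporal Aggregators, Discounting, Time Perspective.
**JEL Classification:** C61, D90.

## 1. Introduction

Since Blackwell [4], the usual way to solve a Bellman equation has been to check that its operator is monotone and discounts constants. For recursive preferences, this is a Lipschitz condition on the aggregator $A(z,v)$, which combines the current action $z$ with future utility $v$.

Three kinds of substitutes have been developed for aggregators that fail this condition. The first replaces the constant discount factor by a function (Jaśkiewicz, Matkowski and Nowak [8]). The second uses order and concavity (Marinacci and Montrucchio [13]). The third is the topological condition of biconvergence (Streufert [17]). Bich, Drugeon and Morhaim [3] bring many of these results under one theorem. They also point out that biconvergence stands apart, being neither weaker nor stronger than the other conditions.

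One obstacle to a comparison is that Blackwell's condition is not a property of preferences. An increasing transformation of utility preserves optimal plans and uniqueness, but it can create or destroy a contraction. Well-chosen transformations are used, for instance, by Werner [18], Stachurski and Zhang [16] and Jaśkiewicz and Nowak [9]. The question addressed here is when a suitable transformation exists at all.

The closest result is due to Koopmans, Diamond and Williamson [12]. For deterministic streams, under the postulates of Koopmans [11], they find a scale in which postponing two streams behind a common action never increases their utility difference. This is *weak time perspective*. Their theorem does not decide whether the difference can always be made to decrease (*strong time perspective*), and we know of no later answer. Nor does it give a discount factor below one.

Our results assume a connected action set and a continuous aggregator, strictly increasing in $v$, that can move every utility level up and down.

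First, we define an *ordinal discount factor* $\beta^*$ by counting plans. Blackwell's condition holds in some scale exactly when $\beta^*<1$. In that case one scale attains the modulus $\beta^*$, and no compatible metric on utility levels does better (Theorem 3.1). This is the main result. It allows unbounded utility and non-expected utility over finite lotteries.

Second, in the same generality, a nonexpansive scale exists exactly when no contingent plan stretches an interval of utility levels at both ends (Theorem 3.2).

Third, Koopmans' postulates do not imply strong time perspective, even for a smooth biconvergent aggregator (Theorem 3.3). For deterministic aggregators we identify the exact obstruction (Proposition 3.1).

Last, under a compactness assumption, these results give converses to the usual theorems of dynamic programming (Theorem 4.1). For deterministic aggregators, they also show that Blackwell's condition, strong time perspective in a bounded scale, biconvergence and weak time perspective form a strict hierarchy once the scale is free (Corollary 4.1).

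Several ideas come from earlier work. Building a scale from covering numbers, as for Haar measure, is the method of [12], and the proof of Theorem 3.2 adapts it. For a single interval map, the link between growth rates and optimal Lipschitz constants goes back to Parry [15]; see Bobok and Roth [5]. Those constructions sum over horizons. Sums do not suit aggregators with several arguments, and Appendix B uses a different device. Converses to Banach's theorem, such as Meyers [14] and Banakh et al. [1], produce abstract metrics rather than utility scales. Kameyama [10] gave a topologically contracting system that no metric makes uniformly contracting.

Section 2 defines scales and the ordinal discount factor. Section 3 gives the existence and non-existence results. Section 4 applies them to the Bellman equation. Proofs are collected in the appendix.

## 2. Aggregators and utility scales

### 2.1 The basic assumptions

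The action set $Z$ is a nonempty connected separable metric space. Utility levels form a nonempty open interval $I\subset\mathbf R$, bounded or not. An *aggregator* is a continuous map $A:Z\times I\to I$. Two assumptions are maintained throughout.

**Assumption SM. [Strict Monotonicity]** For every $z$, the map $A(z,\cdot)$ is strictly increasing.

**Assumption R. [Range]** For every $v\in I$, there are $z,z'\in Z$ with $A(z,v)<v<A(z',v)$.

**Remark 2.1.** Assumption R holds when $I$ is the interior of the range of a payoff $U$ on $Z^{\mathbf N}$ that is continuous for the product topology and satisfies $U(z_0,z_1,\dots)=A(z_0,U(z_1,\dots))$. Indeed, suppose $A(z,v)\le v$ for all $z$. Then every stream ending with a given stream of utility $v$ has utility at most $v$. Such streams are dense, so $v=\max U$. The other inequality is symmetric.

Under uncertainty, there is one future utility for each outcome.

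**Definition 2.1.** A *family* is a set $\mathcal F$ of continuous nondecreasing maps $F:I^d\to I$ that contains all the maps $A(z,\cdot)$. The integer $d\ge1$ may depend on $F$. The family is *deterministic* if it contains no other map.

The leading example is $F(v_1,\dots,v_d)=A(z,\mathcal M(v_1,\dots,v_d))$, where $\mathcal M$ is a certainty equivalent. From now on, a family $\mathcal F$ is fixed.

Let $\mathcal F_0$ consist of the identity of $I$, and let $\mathcal F_{n+1}$ consist of the maps
$$G(v)=F\big(G_1(v),\dots,G_d(v)\big),\tag{2.1}$$
with $F\in\mathcal F$ and $G_1,\dots,G_d\in\mathcal F_n$. An element of $\mathcal F_n$ evaluates an $n$-period contingent plan followed by the sure utility $v$.

Let $\mathcal F_*$ be the smallest class that contains the identity and is closed under (2.1). It corresponds to finite plans whose branches may have different lengths. For $w=(z_0,\dots,z_{n-1})\in Z^n$, we write
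$$A_w=A(z_0,\cdot)\circ\dots\circ A(z_{n-1},\cdot)\in\mathcal F_n .$$

A *segment* is a compact subinterval of $I$. It is *proper* if it is not a point. For segments $J_i=[a_i,b_i]$, the image $F(J_1,\dots,J_d)$ is the segment $[F(a),F(b)]$. Hence, for $G$ as in (2.1) and every segment $T$,
$$F\big(G_1(T),\dots,G_d(T)\big)=G(T).\tag{2.2}$$

### 2.2 Scales and time perspective

**Definition 2.2.** A *scale* is a continuous strictly increasing map $\phi:I\to\mathbf R$. It *has modulus* $\beta$ if, for all $F\in\mathcal F$ and $v,v'\in I^d$,
$$|\phi(F(v))-\phi(F(v'))|\le\beta\max_i|\phi(v_i)-\phi(v_i')|.\tag{2.3}$$

For $\beta<1$, this is Blackwell's discounting condition in the units $\phi$. For $\beta=1$, it is weak time perspective. With the notation $|[a,b]|_\phi=\phi(b)-\phi(a)$, it is equivalent to
$$|F(J_1,\dots,J_d)|_\phi\le\beta\max_i|J_i|_\phi\quad\text{for all segments }J_i.$$

A deterministic family has *strong time perspective* in the scale $\phi$ if $|A(z,J)|_\phi<|J|_\phi$ for every $z$ and every proper segment $J$.

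**Remark 2.2.** Let $\mathcal M$ be a monotone certainty equivalent on measurable functions with values in a segment, continuous for uniform convergence. Suppose $\mathcal F$ contains the restrictions of $A(z,\mathcal M(\cdot))$ to all finite partitions. Then (2.3) extends to these measurable functions by uniform approximation.

### 2.3 The ordinal discount factor

Fix a proper segment $S$. For a segment $J$, let $N_n(J)$ be the least number of plans $G\in\mathcal F_n$ whose images $G(S)$ cover $J$. Put $N_n=N_n(S)$.

**Proposition 2.1.** *For every segment $J$, $N_n(J)$ is finite for all large $n$. The limit*
$$\beta^*=\lim_{n\to\infty}N_n^{-1/n}=\sup_{n\ge1}N_n^{-1/n}$$
*exists, belongs to $]0,1]$, and does not depend on $S$.*

We call $\beta^*$ the *ordinal discount factor*. It depends only on the ordering of utility levels. The more the future is discounted, the narrower each $G(S)$ is, and the more plans are needed to span $S$.

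**Example 2.1.** (Additive aggregator) Let $A(z,v)=u(z)+\delta v$ with $0<\delta<1$, and let $I$ be the interior of $u(Z)/(1-\delta)$. For the deterministic family, the sets $A_w(S)$ are translates of $\delta^nS$, and every translate contained in $S$ occurs. Thus $N_n=\lceil\delta^{-n}\rceil$ and $\beta^*=\delta$.

## 3. Existence of discounting scales

### 3.1 Blackwell's condition

The next statement is the main result (see Appendix B). A metric on an interval is called *compatible* if it induces the usual topology.

**Theorem 3.1.** *Assume SM and R.*

1. *[Existence] If $\beta^*<1$, some scale has modulus $\beta^*$.*
2. *[Optimality] For every compatible metric $D$ on $I$ and every $n$,*
$$\sup_{G\in\mathcal F_n}\operatorname{diam}_DG(S)\ \ge\ \frac{D(\min S,\max S)}{N_n}.\tag{3.1}$$
*Consequently, if $D(F(v),F(v'))\le\beta\max_iD(v_i,v_i')$ for all $F,v,v'$, then $\beta\ge\beta^*$.*

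*In particular, Blackwell's condition holds in some scale if and only if $\beta^*<1$, and $\beta^*$ is then the least possible modulus.*

So a contraction obtained in any compatible metric on utility levels can be reproduced by a change of scale, with no loss in the modulus.

### 3.2 Weak time perspective

When $\beta^*=1$, a nonexpansive scale may still exist (see Appendix C).

**Theorem 3.2.** *Assume SM and R. Some scale has modulus $1$ if and only if there are no $G\in\mathcal F_*$ and $a,b\in I$ with*
$$G(a)<a<b<G(b).\tag{3.2}$$

This turns the existence theorem of [12] into a characterization and extends it to uncertainty.

### 3.3 Strong time perspective

The following assumption is used only where it is mentioned.

**Assumption C. [Compactness]** The set $Z$ is compact and $I=\,]m,M[$ is bounded. The aggregator extends continuously to $Z\times[m,M]$, and each $F\in\mathcal F$ extends continuously to $[m,M]^d$.

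Under Assumption C, put
$$e_n=\sup_{G\in\mathcal F_n}\big(G(M)-G(m)\big),$$
and call the family *biconvergent* if $e_n\to0$. In the deterministic case, the limit
$$U(z_0,z_1,\dots)=\lim_nA_{(z_0,\dots,z_{n-1})}(v)$$
is then uniform and independent of $v$. It is a continuous recursive payoff, biconvergent on $Z^{\mathbf N}$ in the sense of [17].

Define $h(v)=\frac12\int_0^ve^{-1/t}\,dt$ for $v>0$ and $h(v)=0$ for $v\le0$. Given $b>0$, define $m<0<M$ by $h(M)=1$ and $h(-m)=b$. On $Z=[0,1]$ and $I=\,]m,M[$, let
$$A(z,v)=v+z\big(1-h(v)\big)-(1-z)\big(b-h(-v)\big).\tag{3.3}$$

**Theorem 3.3.** *Let $b$ be irrational, and consider the deterministic family of (3.3).*

1. *The aggregator is $C^\infty$, satisfies SM, R and C, and is biconvergent. Its payoff $U$ is continuous and strictly increasing in each action.*
2. *It has strong time perspective in no scale.*
3. *For $S=[-b,1]$, we have $N_n\le n+1$. Hence $\beta^*=1$, and no compatible metric makes $A$ a uniform contraction in $v$.*

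This payoff is stationary and continuous, has a best and a worst stream, and ranks current actions independently of the future. It therefore satisfies the postulates used in [11, 12].

The mechanism is an exchange of two intervals (see Appendix D). The actions $1$ and $0$ send the two parts $[-b,0]$ and $[0,1]$ of $S$ onto two parts of the same segment, in reverse order. No scale can shorten both. Yet the exchange is an irrational rotation, so no interval of utility levels keeps its length forever.

Approximate exchanges are the only obstruction. Write $g_{z,J}=\mathbf 1_J-\mathbf 1_{A(z,J)}$, and let $\mathcal K$ be the set of finite nonnegative combinations of these functions. Functions that agree outside a finite set are identified.

**Proposition 3.1.** *Assume SM and R. A deterministic family has strong time perspective in some scale if and only if, for every $z$ and every proper segment $J$, there is $\varepsilon>0$ such that no $g\in\mathcal K$ satisfies $g_{z,J}+g\le\varepsilon\mathbf 1_S$.*

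The proof is in Appendix E. For (3.3), the condition fails because $g_{1,[-b,0]}+g_{0,[0,1]}=0$.

## 4. Dynamic programming

### 4.1 Contraction, uniqueness and value iteration

Assume C. A *model* consists of a state set $X$ and, for each $x\in X$, a nonempty set $\Theta(x)$ of options $(F,y_1,\dots,y_d)$, with $F\in\mathcal F$ and $y_i\in X$. It is *finite* if $X$ and all the sets $\Theta(x)$ are finite. Its Bellman operator acts on functions $v:X\to[m,M]$ by
$$Bv(x)=\sup_{(F,y_1,\dots,y_d)\in\Theta(x)}F\big(v(y_1),\dots,v(y_d)\big).$$
For a deterministic family, this is the operator of [3]. The number $e_n$ is the supremum, over models and states, of the gap $B^nM(x)-B^nm(x)$ between the iterates from above and from below (see Appendix F).

**Theorem 4.1.** *Assume SM, R and C.*

1. *[Uniqueness] Suppose the Bellman equation has at most two solutions in every finite model, as is the case under biconvergence. Then some scale has modulus $1$.*
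2. *[Computation] For $0<\beta<1$, the following are equivalent.*

   a. *$\beta^*\le\beta$.*

   b. *There is a bounded scale $\phi$ such that every Bellman operator is a $\beta$-contraction for the distance $\sup_x|\phi(v(x))-\phi(v'(x))|$.*

   c. *There are a compatible metric $D$ on $[m,M]$ and a constant $C$ such that every finite model has a solution $v^*$ with $\max_xD(B^nv(x),v^*(x))\le C\beta^n$ for all $v$ and $n$.*

In [3], uniform continuity of $A$ in $v$ is a hypothesis leading to existence and uniqueness. Part 1 goes in the other direction: uniqueness in all finite models makes $A$ $1$-Lipschitz in $v$ in a suitable, possibly unbounded, scale. Part 2 shows that a geometric error bound valid for all finite models always comes from Blackwell's condition.

These statements concern one scale that serves all models. A particular model may admit a better modulus, and state-dependent weights are not considered.

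### 4.2 Computation of the ordinal discount factor

If marginal discount factors are bounded away from zero, $\beta^*$ can be read in the original units (see Appendix G).

**Proposition 4.1.** *Assume SM, R and C. Suppose there is $c>0$ with $A(z,v')-A(z,v)\ge c(v'-v)$ whenever $v\le v'$.*

1. *We have $e_n^{1/n}\to\beta^*$, and $e_n\le C(\beta^*)^n$ for some constant $C$.*
2. *Suppose also that the family is deterministic and biconvergent, and that $\partial_vA$ exists and is continuous on $Z\times[m,M]$. Let $p_w$ be the fixed point of $A_w$. Then*
$$\beta^*=\sup_{n\ge1}\ \sup_{w\in Z^n}A_w'(p_w)^{1/n}.$$

Thus $\beta^*$ is the supremum of the average marginal discount factors along periodic streams. This parallels the formula of Berger and Wang [2] for the joint spectral radius.

**Example 4.1.** (Epstein and Zin [7]) Let $Z=I=\,]0,+\infty[$, $0<\delta<1$ and $r,\alpha\ne0$. Let $\mathcal F$ consist of the maps
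$$F(v)=\Big((1-\delta)z^r+\delta\big(\textstyle\sum_ip_iv_i^\alpha\big)^{r/\alpha}\Big)^{1/r},$$
for all $z>0$ and all finite probability vectors $p$. With $\theta=\alpha/r$, Appendix H shows that
$$\beta^*=\begin{cases}\delta&\text{if }\theta\ge1,\\ \delta^\theta&\text{if }0<\theta<1,\\ 1&\text{if }\theta<0.\end{cases}$$
Power transformations are known to give contractions when $\theta>0$ (see [9, Section 5]). The formula shows that no other transformation improves on them.

The case $\theta<0$ arises when risk aversion and the elasticity of intertemporal substitution both exceed one. There, no transformation gives a contraction uniformly over consumption levels and lotteries.

### 4.3 Blackwell aggregators and biconvergent aggregators

The comparison raised in [3] can now be completed for deterministic aggregators (see Appendix I).

**Corollary 4.1.** *Consider a deterministic family satisfying SM, R and C. Each of the following properties implies the next, and none of the converse implications holds.*

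1. *Blackwell's condition holds in some scale.*
2. *Strong time perspective holds in some bounded scale.*
3. *The family is biconvergent.*
4. *Weak time perspective holds in some scale.*

Property 2 is the kind of non-uniform discounting studied in [8]. The extensions of Blackwell's condition in [8] and in [17] are therefore genuine: neither reduces to the preceding condition by a change of scale.

## A. Preliminary lemmas and proof of Proposition 2.1

A *subdivision* of $[a,b]$ is a sequence $a=u_0\le\dots\le u_r=b$ with $r\ge1$. Its *pieces* are the segments $[u_{j-1},u_j]$.

**Lemma A.1.** *If $k$ closed intervals cover $[a,b]$, then $[a,b]$ has a subdivision into at most $k$ pieces, each contained in a different member of the cover.*

*Proof.* We may assume $a<b$. Given $u_{j-1}<b$, some member $K$ of the finite closed cover contains $u_{j-1}$ and points to its right. Put $u_j=\min(b,\max K)$. No member can be used twice. QED

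**Lemma A.2.** *Let $T$ be a proper segment and $J$ a segment. For every large $n$, $J$ is covered by the interiors of finitely many segments $A_w(T)$ with $w\in Z^n$.*

*Proof.* Take $t$ in the interior of $T$, and put $R_n(t)=\{A_w(t):w\in Z^n\}$. This is an interval, because $Z^n$ is connected. By Assumption R and connectedness, every point of $I$ is fixed by some $A(z,\cdot)$. Hence $R_n(t)\subset R_{n+1}(t)$.

The union $R$ of these intervals is mapped into itself by each $A(z,\cdot)$. Suppose that $r=\sup R$ belongs to $I$, and choose $z$ with $A(z,r)>r$. Then $A(z,u)>r$ for $u\in R$ close to $r$, a contradiction. The same argument applies to $\inf R$, so $R=I$.

Thus $J\subset R_n(t)$ for all large $n$. By SM, $A_w(t)$ is interior to $A_w(T)$. Compactness of $J$ concludes the proof. QED

**Lemma A.3.** *Let $0<\beta\le1$, and let $\mu$ map segments to $[0,+\infty]$. Suppose that:*

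(i) *$\mu[a,c]=\mu[a,b]+\mu[b,c]$ whenever $a\le b\le c$;*

(ii) *$\mu(F(J_1,\dots,J_d))\le\beta\max_i\mu(J_i)$ for all $F\in\mathcal F$ and all segments $J_i$;*

(iii) *$0<\mu(S')<+\infty$ for some proper segment $S'$.*

*Then $\mu=|\cdot|_\phi$ for a scale $\phi$ with modulus $\beta$.*

*Proof.* By (i) and Lemma A.1, $\mu$ is monotone and subadditive over finite covers. By (ii), $\mu(A_w(T))\le\mu(T)$ for every segment $T$.

Every segment is covered by finitely many images $A_w(S')$, so $\mu$ is finite. For each proper $T$, the segment $S'$ is covered by finitely many images $A_w(T)$, so $\mu(T)>0$. Hence $\mu[a,b]=\phi(b)-\phi(a)$ for a strictly increasing $\phi$.

Divide $S'$ into $k$ proper pieces. One of them, say $T$, has $\mu(T)\le\mu(S')/k$. Every $u\in I$ is interior to some $A_w(T)$, so the jump of $\phi$ at $u$ is at most $\mu(S')/k$. Since $k$ is arbitrary, $\phi$ is continuous. Finally, (ii) gives (2.3). QED

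*Proof of Proposition 2.1.* Finiteness follows from Lemma A.2. By induction on $n$, we have $G\circ H\in\mathcal F_{n+k}$ whenever $G\in\mathcal F_n$ and $H\in\mathcal F_k$. Composing covers gives $N_{n+k}\le N_nN_k$. Fekete's subadditive lemma, applied to the eventually finite sequence $\log N_n$, yields
$$\lim_nN_n^{1/n}=\inf_nN_n^{1/n}\in[1,+\infty[.$$

Let $S'$ be another proper segment, with covering numbers $N_n'$. For some $k$, each of $S$ and $S'$ is covered by finitely many images of the other under maps $A_w$ with $w\in Z^k$. Composing three covers gives $N_{n+2k}\le CN_n'$ and $N'_{n+2k}\le CN_n$, with $C$ independent of $n$. The two limits therefore agree. QED

## B. Proof of Theorem 3.1

We begin with Part 2. If $N_n$ is finite, Lemma A.1 divides $S$ into at most $N_n$ pieces, each contained in some $G(S)$ with $G\in\mathcal F_n$. The triangle inequality gives (3.1).

If all the maps $F$ are $\beta$-Lipschitz, then $\operatorname{diam}_DG(S)\le\beta^n\operatorname{diam}_DS$ by induction. So $N_n\ge c\beta^{-n}$ for some $c>0$, and $\beta^*\le\beta$.

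We now prove Part 1. Assume $\beta^*<1$. The idea is to measure a segment by the most expensive way of *failing* to cover it, using plans of many horizons at once.

**Step 1: an approximate length.** Fix a segment $L\supset S$ and a number $s\in\,]\beta^*,1[$. Choose $p\ge1$ such that $N_n(L)<+\infty$ for all $n\ge p$. Let $k>p$ be an integer, to be chosen in Step 5.

Call a segment *$n$-short* if it is contained in $G(S)$ for some $G\in\mathcal F_n$. Every point of $L$ is $n$-short for $n\ge p$.

A *list* is a finite, possibly empty, sequence $\sigma=(n_1,\dots,n_r)$ with entries in $\{p,\dots,k\}$. Its *cost* is $c(\sigma)=\sum_js^{n_j}$. It *covers* a segment $J\subset L$ if $J$ has a subdivision into $r$ pieces whose $j$-th piece is $n_j$-short for every $j$. The empty list covers nothing. Define
$$\nu(J)=\sup\{c(\sigma):\sigma\text{ does not cover }J\}\ \ge 0.$$

Two facts will be used repeatedly.

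- If $\sigma$ covers $J$, it covers every segment $J'\subset J$. Indeed, project the subdivision points onto $J'$. Each new piece is a subset of the old one or a point of $L$.
- If $\sigma$ covers $J$, so does every list having $\sigma$ as a subsequence. It suffices to insert pieces reduced to a point.

**Step 2: bounds.** By Lemma A.1, the list made of $N_n(L)$ copies of $n$ covers $L$. A list that does not cover $J$ therefore contains the entry $n$ fewer than $N_n(L)$ times. In particular, $\nu$ is finite.

The list made of $N_k-1$ copies of $k$ does not cover $S$. Since $N_k\ge(\beta^*)^{-k}$ by Proposition 2.1,
$$\nu(S)\ge s^k(N_k-1)\ge(s/\beta^*)^k-1.\tag{B.1}$$

**Step 3: approximate additivity.** For $a\le b\le c$ in $L$, we claim that
$$\nu[a,b]+\nu[b,c]\ \le\ \nu[a,c]\ \le\ \nu[a,b]+\nu[b,c]+1.\tag{B.2}$$

Suppose that $\sigma$ does not cover $[a,b]$ and that $\sigma'$ does not cover $[b,c]$. Then their concatenation does not cover $[a,c]$. This is clear if either list is empty. Otherwise, consider in a covering subdivision the point $u$ that separates the pieces of $\sigma$ from those of $\sigma'$. If $u\ge b$, then $\sigma$ covers $[a,b]$. If $u\le b$, then $\sigma'$ covers $[b,c]$. Both are excluded, and the first inequality follows.

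Now suppose that $\sigma$ does not cover $[a,c]$. If it does not cover $[a,b]$, then $c(\sigma)\le\nu[a,b]$. Otherwise, write $\sigma=(\sigma',n,\sigma'')$, where $(\sigma',n)$ is the shortest initial part that covers $[a,b]$. Then $\sigma'$ does not cover $[a,b]$, and $\sigma''$ does not cover $[b,c]$. Thus $c(\sigma)\le\nu[a,b]+1+\nu[b,c]$.

**Step 4: approximate discounting.** Let $F\in\mathcal F$, and suppose that $J_1,\dots,J_d$ and $J=F(J_1,\dots,J_d)$ are contained in $L$. We claim that
$$\nu(J)\le s\max_i\nu(J_i)+N_p(L).\tag{B.3}$$

Let $\sigma$ be a list that does not cover $J$. Delete its entries equal to $p$. By Step 2, this lowers the cost by at most $N_p(L)$. The resulting list $\sigma'=(n_1,\dots,n_r)$ still does not cover $J$. Consider the list $\sigma''=(n_1-1,\dots,n_r-1)$, so that $c(\sigma')=s\,c(\sigma'')$.

Suppose that $\sigma''$ covers every $J_i$, with subdivisions $u^i_0\le\dots\le u^i_r$. By monotonicity, the points $u_j=F(u_j^1,\dots,u_j^d)$ form a subdivision of $J$. For each $j$, there are $G_1,\dots,G_d\in\mathcal F_{n_j-1}$ with $[u^i_{j-1},u^i_j]\subset G_i(S)$ for all $i$. By (2.2),
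$$[u_{j-1},u_j]\subset F\big(G_1(S),\dots,G_d(S)\big)=G(S)$$
for some $G\in\mathcal F_{n_j}$. So $\sigma'$ covers $J$, a contradiction.

Hence $\sigma''$ fails to cover some $J_i$, and $c(\sigma'')\le\max_i\nu(J_i)$. This proves (B.3).

**Step 5: passing to the limit.** Take segments $L_j\supset S$ increasing to $I$, and numbers $s_j\in\,]\beta^*,1[$ decreasing to $\beta^*$. Choose $p_j$ as in Step 1. Then, using (B.1), choose $k_j$ so large that the corresponding function $\nu_j$ satisfies
$$\nu_j(S)\ge j\,N_{p_j}(L_j).$$
After division by $\nu_j(S)$, the error terms in (B.2) and (B.3) are at most $1/j$.

Every segment $J$ lies in $L_j$ for all large $j$. Let $\mu(J)\in[0,+\infty]$ be the limit of $\nu_j(J)/\nu_j(S)$ along a fixed free ultrafilter on $\mathbf N$. Then $\mu(S)=1$, and $\mu$ satisfies (i) and (ii) of Lemma A.3 with $\beta=\beta^*$. That lemma provides the scale. QED

## C. Proof of Theorem 3.2

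If $\phi$ has modulus $1$, induction gives $|G(T)|_\phi\le|T|_\phi$ for all $G\in\mathcal F_*$ and all segments $T$. This excludes (3.2).

Conversely, assume that (3.2) never occurs. Let $T_k$ be proper segments decreasing to a point $t$. Let $\nu_k(J)$ be the least number of pieces in a subdivision of $J$ in which each piece is contained in some $G(T_k)$ with $G\in\mathcal F_*$. This number is finite by Lemmas A.1 and A.2. Joining and cutting subdivisions gives
$$\nu_k[a,c]\le\nu_k[a,b]+\nu_k[b,c]\le\nu_k[a,c]+1.$$

Given $J_1,\dots,J_d$, add pieces reduced to a point until their optimal subdivisions have the same number of pieces. Applying $F$ as in Step 4 of Appendix B gives
$$\nu_k\big(F(J_1,\dots,J_d)\big)\le\max_i\nu_k(J_i).$$

We claim that $\nu_k(S)\to+\infty$. Otherwise, for infinitely many $k$, some $G_k(T_k)$ contains a subsegment of $S$ whose length is bounded below by a positive constant. Along a further subsequence, all these images contain one proper segment $S'$. By Lemma A.2, $t$ is interior to some $A_w(S')$. For large $k$ in the subsequence, $T_k$ is then contained in the interior of $(A_w\circ G_k)(T_k)$. This is an instance of (3.2), a contradiction.

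An ultrafilter limit of $\nu_k/\nu_k(S)$ now satisfies the hypotheses of Lemma A.3 with $\beta=1$. QED

## D. Proof of Theorem 3.3

**Lemma D.1.** *Consider a deterministic family satisfying C, with a bounded scale $\phi$ of modulus $1$. If it is not biconvergent, there are $\ell>0$, actions $y_j$ and compact intervals $K_j\subset[m,M]$ such that $K_{j+1}=A(y_j,K_j)$ and $|K_j|_\phi=\ell$ for all $j\ge0$.*

*Proof.* Extend $\phi$ continuously to $[m,M]$, and put $\ell_n=\max_{w\in Z^n}|A_w[m,M]|_\phi$. This sequence is nonincreasing. Its limit $\ell$ is positive, since otherwise uniform continuity of $\phi^{-1}$ would give $e_n\to0$.

Take a maximizing plan of length $2n$, and apply its actions to $[m,M]$ from the last to the first. The $\phi$-lengths of the successive images are nonincreasing. From the $n$-th image to the $2n$-th, they lie in $[\ell,\ell_n]$. Index these images, and the actions that link them, from $0$. A diagonal extraction as $n\to\infty$ gives the result. QED

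**Step 1: the assumptions.** The function $h$ is $C^\infty$, with $0<h'<1/2$ on $]0,+\infty[$, and tends to $+\infty$. Thus $m$ and $M$ are well defined, with $m<-b$ and $M>1$. We have
$$\partial_vA=1-zh'(v)-(1-z)h'(-v)\in[1/2,1],$$
$$\partial_zA=\big(1-h(v)\big)+\big(b-h(-v)\big)>0\quad\text{on }[m,M].$$
Moreover $A(0,m)=m$, $A(1,M)=M$, and $A(0,v)<v<A(1,v)$ on $I$. So $A$ maps $Z\times I$ into $I$ and satisfies SM, R and C. The identity scale has modulus $1$. Note that
$$A(1,v)=v+1\ \text{ for }v\le0,\qquad A(0,v)=v-b\ \text{ for }v\ge0.\tag{D.1}$$

**Step 2: biconvergence.** Suppose it fails, and apply Lemma D.1 with the identity scale. Since lengths are preserved, $\partial_vA(y_j,\cdot)=1$ on $K_j$. This forces $y_j=0$ if $K_j$ contains a positive point, and $y_j=1$ if it contains a negative point. So $K_j$ cannot contain both, and its midpoint $c_j$ satisfies $|c_j|\ge\ell/2$.

By (D.1), $c_{j+1}=E(c_j)$, where
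$$E(c)=c+1\ \text{ if }c<0,\qquad E(c)=c-b\ \text{ if }c\ge0.$$
Every orbit of $E$ enters $[-b,1[$. On that interval, $E$ is the rotation by $1$ modulo $1+b$. Since $b$ is irrational, the orbit is dense in $[-b,1[$. This contradicts $|c_j|\ge\ell/2$.

Hence the family is biconvergent and $U$ is continuous. It is strictly increasing in each action, because both partial derivatives of $A$ are positive.

**Step 3: no strong time perspective.** By (D.1), $A(1,[-b,0])=[1-b,1]$ and $A(0,[0,1])=[-b,1-b]$. For every scale $\phi$, therefore,
$$|A(1,[-b,0])|_\phi+|A(0,[0,1])|_\phi=\phi(1)-\phi(-b)=|[-b,0]|_\phi+|[0,1]|_\phi.$$
At least one of the two segments is not shortened.

**Step 4: the covering numbers.** The map $E$ is a bijection of $[-b,1[$. The points $E^{-j}(0)$, for $0\le j<n$, cut this interval into at most $n+1$ parts. On each part, $E^n$ coincides with one map $A_w$, where $w\in\{0,1\}^n$. The corresponding closed segments $A_w(S)$ cover $[-b,1[$, and hence $S$. Thus $N_n\le n+1$, and Theorem 3.1 gives the last assertion. QED

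## E. Proof of Proposition 3.1

Suppose strong time perspective holds in the scale $\phi$. Then $\int g\,d\phi\ge0$ for all $g\in\mathcal K$, and $\int g_{z,J}\,d\phi>0$. Any positive $\varepsilon<\int g_{z,J}\,d\phi\,/\,|S|_\phi$ has the required property.

Conversely, assume the condition and fix $(z,J)$. On the vector space of step functions with compact support in $I$, define
$$q(f)=\inf\{t\in\mathbf R: f+g\le t\mathbf 1_S\text{ for some }g\in\mathcal K\}.$$

We first check that $q<+\infty$. By Lemma A.2, $f\le C\sum_{i=1}^k\mathbf 1_{A_{w_i}(S)}$ for some $C\ge0$ and some plans $w_i$. By telescoping, $\mathbf 1_S-\mathbf 1_{A_{w_i}(S)}\in\mathcal K$. Hence $q(f)\le Ck$.

The function $q$ is subadditive and positively homogeneous, and $q(g_{z,J})>0$ by hypothesis. Since $q(g_{z,J})\le q(f)+q(g_{z,J}-f)$, it is finite everywhere. The Hahn–Banach theorem gives a linear form $\Lambda\le q$ with $\Lambda(g_{z,J})=q(g_{z,J})>0$.

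If $f\ge0$ or $f\in\mathcal K$, then $q(-f)\le0$, so $\Lambda(f)\ge0$. Therefore $\mu(T)=\Lambda(\mathbf 1_T)$ satisfies the hypotheses of Lemma A.3, with $\beta=1$ and $S'=J$. We obtain a scale of modulus $1$ in which $|A(z,J)|_\phi<|J|_\phi$. Normalize it so that $\phi(S)=[0,1]$.

This strict inequality persists for nearby actions and endpoints. The set of pairs $(z,J)$ is a separable metric space, so countably many normalized scales $\phi_1,\phi_2,\dots$ suffice to obtain a strict inequality at every pair. By Lemma A.2, these scales are uniformly bounded on each segment. Hence $\sum_j2^{-j}\phi_j$ is a scale, and strong time perspective holds in it. QED

## F. Proof of Theorem 4.1

**Step 1: plans and models.** A plan $G\in\mathcal F_*$ of positive length is a finite tree whose internal nodes are labelled by elements of $\mathcal F$. Associate with it the following finite model. The states are the internal nodes. The only option at a node is its label together with its children, each leaf being replaced by the root $x_0$.

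Every fixed point $u$ of $G$ in $[m,M]$ gives a solution of this model with $v(x_0)=u$: assign to each node the value of its subtree at $u$. Moreover, if $G\in\mathcal F_n$, then $B^nu(x_0)=G(u)$ for every constant function $u$.

Conversely, in any model, $B^nu(x)$ is the supremum of $G(u)$ over a subset of $\mathcal F_n$ that does not depend on the constant $u$. This follows by induction, since each $F$ is continuous and nondecreasing. Thus $B^nM-B^nm\le e_n$, and the tree models show that the bound is sharp. All solutions lie between $B^nm$ and $B^nM$, so biconvergence allows at most one.

**Step 2: Part 1.** If (3.2) holds, the continuous self-map $G$ of $[m,M]$ has a fixed point in each of $[m,a[$, $]a,b[$ and $]b,M]$. Its tree model then has three solutions. Under the hypothesis of Part 1, (3.2) is therefore excluded, and Theorem 3.2 applies.

**Step 3: (a) implies (b).** Take a scale $\phi$ with modulus $\beta^*<1$. The map $f(v)=\max_zA(z,v)$ is continuous, sends $I$ into $I$, and satisfies $f(v)>v$. Hence $f^n(v)\to M$.

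This map is also $\beta^*$-Lipschitz in the scale $\phi$, so the sequence $\phi(f^n(v))$ converges. Thus $\phi$ is bounded above, and it is bounded below by the symmetric argument. Inequality (2.3) extends to $[m,M]$ by continuity and is preserved under suprema. This gives (b).

**Step 4: the other implications.** By Banach's theorem, (b) implies (c) with $D(u,u')=|\phi(u)-\phi(u')|$.

Assume (c), and apply it to the tree model of $G\in\mathcal F_n$ with constant initial functions. We get $\operatorname{diam}_DG(S)\le2C\beta^n$. By (3.1), $\beta^*\le\beta$. QED

## G. Proof of Proposition 4.1

**Part 1.** By (3.1), $e_n\ge|S|/N_n$, where $|\cdot|$ denotes ordinary length. It remains to prove that $e_n\le C(\beta^*)^n$. This is trivial if $\beta^*=1$. Otherwise, let $\phi$ be the bounded scale of modulus $\beta^*$ from Appendix F.

There is $k$ such that the interval $R_k(t)=\{A_w(t):w\in Z^k\}$ contains $S$ for every $t\in[m,M]$. Indeed, for a fixed $t_0\in I$, the intervals $R_k(t_0)$ increase to $I$ by the proof of Lemma A.2. Also, $|\phi(A_w(t))-\phi(A_w(t_0))|\le(\beta^*)^k|[m,M]|_\phi$. So for large $k$, every $R_k(t)$ contains points on both sides of $S$.

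Let $K\subset[m,M]$ be a compact interval with length $\ell>0$ and midpoint $t$. Every $u\in S$ equals $A_w(t)$ for some $w\in Z^k$. Then $A_w(K)$ contains the interval of length $c^k\ell$ centered at $u$. Consequently, $S$ is covered by at most
$$\lceil|S|/(c^k\ell)\rceil\le C_1/\ell$$
images $A_w(K)$, where $C_1$ does not depend on $K$.

Each of these images has $\phi$-length at most $|K|_\phi$. Hence $|S|_\phi\le C_1|K|_\phi/\ell$, that is, $|K|\le C_2|K|_\phi$. Apply this to $K=G([m,M])$ with $G\in\mathcal F_n$, for which $|K|_\phi\le(\beta^*)^n|[m,M]|_\phi$. The upper bound follows.

**Part 2.** Biconvergence makes $p_w$ unique. Let $\omega$ be a modulus of continuity in $v$, uniform in $z$, of $\log\partial_vA$. For $w\in Z^n$ and $v,v'\in[m,M]$, the chain rule gives
$$|\log A_w'(v)-\log A_w'(v')|\le\sum_{j<n}\omega(e_j)=o(n).$$
By the mean value theorem, uniformly in $w\in Z^n$,
$$\log A_w'(p_w)=\log\big(A_w(M)-A_w(m)\big)+o(n).$$
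Part 1 then gives $\sup_{w\in Z^n}A_w'(p_w)^{1/n}\to\beta^*$.

Repeating a plan several times leaves its average factor unchanged. Each average factor is therefore at most $\beta^*$, and the formula follows. QED

## H. Proof of the formula in Example 4.1

Put $u=(1-\delta)z^r$, which ranges over $]0,+\infty[$. In the variables $y=v^r$ and $x=v^\alpha$ respectively, the maps of $\mathcal F$ become
$$u+\delta\big(\textstyle\sum_ip_iy_i^\theta\big)^{1/\theta}\qquad\text{and}\qquad\Big(u+\delta\big(\textstyle\sum_ip_ix_i\big)^{1/\theta}\Big)^{\theta}.$$
Up to sign, both variables are scales. We also note that (2.3) is preserved when some arguments are held fixed, and under pointwise limits.

Let $\theta\ge1$. By Minkowski's inequality, the first form has modulus $\delta$. The family contains the additive maps $u+\delta y$, so $\beta^*=\delta$ by Example 2.1.

Let $0<\theta<1$. The derivative of the second form with respect to $\sum_ip_ix_i$ is at most $\delta^\theta$, so $\beta^*\le\delta^\theta$. Given $C>0$, take $p=(1-\varepsilon,\varepsilon)$ and $x_2=C/\varepsilon$, and let $\varepsilon$ and $u$ tend to $0$. The limit map is $x\mapsto\delta^\theta(x+C)$. A scale with modulus $\beta^*$ therefore has the same modulus for this additive aggregator. Example 2.1 and Theorem 3.1 give $\beta^*\ge\delta^\theta$.

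Let $\theta<0$. Take two outcomes with $p_1=\delta^{-\theta}\in\,]0,1[$, and let $x_2$ and $u$ tend to $0$. The limit map is the identity. No scale can have modulus below $1$, so $\beta^*=1$ by Theorem 3.1. QED

## I. Proof of Corollary 4.1

Property 1 implies Property 2 by Theorems 3.1 and 4.1.

Assume Property 2. By additivity of lengths, the strict inequality extends to all nondegenerate compact subintervals of $[m,M]$. Lemma D.1 then gives Property 3.

Property 3 implies Property 4 by Theorem 4.1.

It remains to refute the converses. Take $Z=[-1,1]$, $A(z,v)=z+\tanh v$ and $I=\,]-M,M[$, where $M=1+\tanh M$. Assumptions SM, R and C hold, and so does Property 2 in the identity scale. The constant action $0$ has marginal discount factor $1$ at its fixed point. By Proposition 4.1, $\beta^*=1$, so Property 1 fails.

The aggregator of Theorem 3.3 satisfies Property 3 but not Property 2.

Finally, take (3.3) with $b=1$. By Step 1 of Appendix D, it satisfies SM, R, C and Property 4. But $A(0,A(1,v))=v$ on $[-1,0]$, so it is not biconvergent. QED
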